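# Semidefinite Slices Are Enough: Optimal Auctions and Pricing without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** To analyze pricing from two samples, Daskalakis and Zampetakis relax product measures to symmetric tensors with positive semidefinite slices. We ask what a seller can do when the values really are drawn from such a tensor. This model contains every conditionally i.i.d. prior. We prove that, if the conditional distributions are regular, then at every profile a bidder with a higher value has a weakly higher conditional virtual value. Earlier work assumes this ordering or derives it from affiliation. It follows that Ronen's lookahead auction is exactly optimal, that the Bulow–Klemperer theorem holds, and that the Vickrey auction earns a $1-1/n$ fraction of the optimum. For pricing, we compete against a seller who knows the joint distribution and sees the samples. One sample earns $1/2$ of her revenue, and $k$ samples earn $1-\Theta(k^{-1/3})$, as in the independent case. If semidefiniteness is dropped, no number of samples guarantees any positive fraction.

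**Key Words and Phrases:** revenue maximization, correlated values, pricing from samples, semidefinite relaxation

## 1 INTRODUCTION

A seller has observed the values of $k$ past customers and must quote a price to the next one. If all $k+1$ values are independent draws from one regular distribution, her problem is well understood. Quoting a single past value earns half of the optimal revenue [8]. With two samples, Babaioff et al. [2] obtained $0.509$, Daskalakis and Zampetakis [7] obtained $0.558$, and Allouah et al. [1] improved the constant further. To earn a $1-\varepsilon$ fraction, $\Theta(\varepsilon^{-3})$ samples are necessary and sufficient [8, 10, 11].

The proof in [7] retains only two features of independence: the joint distribution is symmetric, and fixing all but two coordinates leaves a positive semidefinite matrix. There, these constraints serve to make a program solvable. They also describe a natural market. If customers are drawn independently from a population about which the seller is uncertain, then her prior satisfies both constraints, whatever form the uncertainty takes. So how much of the theory of i.i.d. buyers follows from these two constraints?

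With correlated values, the revenue of a truthful auction is governed by the *conditional* virtual values $\varphi_i$, each computed given the values of all other bidders [18, 19]. Regularity says that $\varphi_i$ increases with $v_i$. It does not compare two bidders, since they have different conditional distributions. What the theory needs is the ordering
$$v_i> v_j\quad\Longrightarrow\quad \varphi_i(\boldsymbol v)\ge\varphi_j(\boldsymbol v).\tag{1.1}$$
Bulow and Klemperer [3] assume such an ordering, and Chung and Ely [5] assume a related single-crossing condition. Lopomo [13], Segal [19], and Roughgarden and Talgam-Cohen [18] use affiliation to obtain the monotonicity they need. Affiliation already fails for normal values of unknown variance. For general correlation, finding the best deterministic auction is NP-hard [16], and the simple lookahead auction is a $1/2$-approximation [4, 17].

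Our main result, Theorem 3.1, is that (1.1) holds for every regular distribution with symmetric positive semidefinite slices. To our knowledge this is new even for conditionally i.i.d. values. We deduce that the lookahead auction is exactly optimal under every matroid constraint (Theorem 4.1). We also show that the Vickrey auction keeps its classical guarantees (Theorem 4.2).

We then return to pricing. Dependent samples carry information about the buyer, so our benchmark OPT is the revenue of a seller who knows the joint distribution *and* sees the samples. Theorems 5.1 and 5.2 give rules that use only the samples and satisfy
$$\mathrm{Rev}(\text{one sample})\ge \tfrac12\,\mathrm{OPT},\qquad \mathrm{Rev}(k\text{ samples})\ge\bigl(1-O(k^{-1/3})\bigr)\mathrm{OPT}.$$
The second bound has the optimal order. For independent samples, that order was only recently attained without a logarithmic loss, by Jin et al. [11]. Their proof uses concentration inequalities for independent samples. Ours needs only a second-moment bound that follows from semidefiniteness.

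We take the symmetry and semidefiniteness constraints from [7] unchanged. In place of their linearized regularity constraints, we use the conditional form that is standard for correlated values. Our theorems are therefore about a model of values, and are not bounds on the value of their program.

Section 2 defines the model and Section 3 proves the ordering. Sections 4 and 5 treat auctions and pricing. Section 6 shows what fails without semidefiniteness.

## 2 PRELIMINARIES

**Notation.** Values lie in an interval $I=(\alpha,\omega)$ with $0\le\alpha<\omega\le\infty$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. All functions are Borel. Ties between values have probability zero and are ignored.

**Regular Distributions.** A positive integrable function $g$ on $I$ is *regular* if its virtual value
$$\varphi(t)=t-\frac{\int_t^\omega g}{g(t)}$$
is nondecreasing. Let $v$ have density proportional to $g$. For $p\ge0$, put $Q(p)=\Pr[v\ge p]$ and $R(p)=pQ(p)$. If $v$ has finite mean, then
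$$R(p)=\mathbb E[\varphi(v)\mathbb 1(v\ge p)]\quad\text{for }p\ge\alpha.\tag{2.1}$$
In particular $\mathbb E\varphi(v)=\alpha\ge0$. For regular $g$, the function $R$ is nondecreasing up to the monopoly price $p^\star=\inf\{t\in I:\varphi(t)\ge0\}$ and nonincreasing after it.

In examples we use two standard sufficient conditions for regularity: $1/Q$ is convex, or $g$ is smooth and $g^{-1/2}$ is convex [9].

### 2.1 Semidefinite Regular Distributions

Let $n\ge2$ and let $\boldsymbol v$ have a density $f:I^n\to(0,\infty)$ with finite means. A *slice* of $f$ is a kernel $K(x,y)=f(x,y,v_3,\dots,v_n)$. A *fiber* is a function $x\mapsto f(x,v_2,\dots,v_n)$. We assume throughout that slices and fibers are integrable.

**Definition 2.1.** The density $f$ is *semidefinite* if it is invariant under permutations of the coordinates and every slice satisfies $\sum_{a,b}c_ac_bK(x_a,x_b)\ge0$ for all finite families $x_a\in I$, $c_a\in\mathbb R$. It is *regular* if every fiber is regular.

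For $n=2$, semidefiniteness is known in statistics as positive definite dependence [20]. We write $Q_i,R_i,p_i^\star$ for the quantities above, computed for the law of $v_i$ given $\boldsymbol v_{-i}$. We write $\varphi_i$ for the virtual value of that law at the point $v_i$.

**Examples.** A mixture $f(\boldsymbol v)=\int\prod_i g_\theta(v_i)\,d\pi(\theta)$ is semidefinite, because its slices are mixtures of rank-one positive semidefinite kernels. Regularity is then a condition on the seller's predictive distribution for one bidder given the others. For instance, take $\mu>0$, $\beta>(n+1)/2$, and
$$f(\boldsymbol v)\propto\Bigl(1+\sum_i(v_i-\mu)^2\Bigr)^{-\beta}\quad\text{on }(0,\infty)^n.$$
This is a mixture of i.i.d. truncated normals of unknown variance. It is regular because $f^{-1/2}$ is convex in each coordinate. Affiliation would require $\partial_1\partial_2\log f\ge0$, which fails when $v_1<\mu<v_2$.

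The class also contains densities that are not mixtures. Let $n\ge4$, $z_i=2v_i-1$, $\varepsilon=1/(2n^2)$, and $f=1+\varepsilon\sum_{i<j}z_iz_j$ on $(0,1)^n$. Its fibers are positive and affine, hence regular. A slice has the form $c+\varepsilon s(z_1+z_2)+\varepsilon z_1z_2$ with $c\ge3/4>\varepsilon s^2$, so it is positive semidefinite. However, $\mathbb E[z_1z_2z_3z_4]=0<(\mathbb E[z_1z_2])^2$, which Jensen's inequality forbids for a mixture.

### 2.2 Basic Inequalities

We first record two consequences of regularity.

**Lemma 2.2.** *Let $g$ be regular and let $y<x$ lie in $I$. Put $\Delta=x-y$, $a=\int_x^\omega g$ and $b=\int_y^xg$. Then*
$$\Delta\, g(x)\ge\frac{ab}{a+b},\qquad \Delta\, g(y)\le b+\frac{b^2}{a}.$$
*Moreover, $1/Q:[0,\infty)\to[1,\infty]$ is convex.*

*Proof.* We have $\int_y^x\varphi g=y(a+b)-xa=yb-\Delta a$. Since $\varphi$ is nondecreasing,
$$y-\frac{a+b}{g(y)}\le y-\frac{\Delta a}{b}\le x-\frac a{g(x)}.$$
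Rearranging gives the two inequalities. Together they imply $g(y)/(a+b)^2\le g(x)/a^2$. So the derivative of $1/Q$ is positive and nondecreasing on $I$. To the left of $I$ the function equals $1$, and to the right it is infinite. ∎

**Lemma 2.3.** *If $g$ is regular and $0\le c\le p$, then $R(p)\le R(c)+\int_c^\infty Q(t)^2dt$.*

*Proof.* We may assume $R(p)>0$. Define $\lambda\ge0$ by $1/Q(p)=1+\lambda p$. Convexity gives $Q(t)\ge1/(1+\lambda t)$ on $[0,p]$. Hence the right-hand side is at least
$$\frac c{1+\lambda c}+\int_c^p\frac{dt}{(1+\lambda t)^2}=\frac p{1+\lambda p}=R(p).\qquad∎$$

Semidefiniteness is used only through the next lemma, which is a form of the Schur test. We write $Kh(w)=\int K(w,z)h(z)\,dz$.

**Lemma 2.4.** *Let $K$ be a slice of a semidefinite density. Let $S\subseteq I$ be a nonempty open interval, and put $d=K\mathbb 1_S$. For every bounded $h$ and every $y\in I$,*
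$$\text{(i)}\ \int_S\frac{(Kh)^2}{d}\le\int_I h\,Kh,\qquad\qquad\text{(ii)}\ \int_S\frac{K(y,w)^2}{d(w)}\,dw\le K(y,y).$$

*Proof.* First let $\nu$ be a multiple of a point mass plus a signed measure with bounded density. We claim that $\iint K\,d\nu\,d\nu\ge0$. The integral converges absolutely. By dominated convergence, we may therefore restrict $\nu$ to $\{z\le M:K(z,z)\le M\}$, where $|\nu|$ is finite. Draw $m$ points independently from the normalization of $|\nu|$, and apply Definition 2.1 with the signs of $\nu$ as coefficients. Take expectations and divide by $m^2$. The diagonal terms contribute $O(1/m)$, so letting $m\to\infty$ proves the claim.

Now let $\nu$ be $h(z)\,dz$ for (i), or the unit mass at $y$ for (ii). Put $\kappa(w)=\int K(w,z)\,d\nu(z)$. For a bounded $\eta$ supported on $S$, the claim applied to $\nu-\eta\,dz$ gives
$$2\int_S\eta\kappa-\iint K\,d\nu\,d\nu\le\iint_{S\times S}K(w,z)\eta(w)\eta(z)\,dw\,dz\le\int_S\eta^2d.$$
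The last step uses $2\eta(w)\eta(z)\le\eta(w)^2+\eta(z)^2$. Take $\eta=(\kappa/d)\,\mathbb 1(|\kappa/d|\le M)$ on $S$, and let $M\to\infty$. ∎

**Corollary 2.5.** *Let $f$ be semidefinite, let $W=(v_3,\dots,v_n)$, and let $t\ge0$ be a function of $W$. Then*
$$\mathbb E[Q_1(t)^2\mid W]\le\Pr[v_1\ge t,\ v_2\ge t\mid W].$$

*Proof.* Normalize the slice at $W$ to have mass one, and take $S=I$ and $h=\mathbb 1_{[t,\infty)}$. Then $v_2$ has conditional density $d$, and $Q_1(t)=Kh(v_2)/d(v_2)$. Apply Lemma 2.4(i). ∎

## 3 ORDERING OF THE VIRTUAL VALUES

Comparing two bidders involves only two fibers of $f$. The proof nevertheless uses regularity along a whole interval of fibers, and Lemma 2.4 lets us combine the resulting nonlinear inequalities.

**Theorem 3.1.** *Let $f$ be semidefinite and regular. At every $\boldsymbol v\in I^n$, if $v_i>v_j$ then $\varphi_i\ge\varphi_j$.*

*Proof.* By symmetry take $i=1$ and $j=2$. Let $x=v_1$, $y=v_2$ and $\Delta=x-y$. Let $K$ be the slice through $\boldsymbol v$, and define
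$$A=(x,\omega),\qquad B=(y,x],\qquad S=A\cup B,\qquad a=K\mathbb 1_A,\qquad b=K\mathbb 1_B.$$
The functions $a$ and $b$ are positive and finite. By the definition of virtual values,
$$K(x,y)(\varphi_1-\varphi_2)=\Delta K(x,y)+\int_SK(x,w)\,dw-a(y).\tag{3.1}$$
Applying Lemma 2.2 to the fiber $K(\cdot,w)$ gives, for every $w\in I$,
$$\Delta K(x,w)\ge\frac{a(w)b(w)}{a(w)+b(w)},\tag{3.2}$$
$$\Delta K(y,w)\le b(w)+\frac{b(w)^2}{a(w)}.\tag{3.3}$$

*Step 1: the integral in (3.1) dominates the mass of $A\times B$.* Lemma 2.4(i) with $h=\mathbb 1_A$ gives $\int_Sa^2/(a+b)\le\int_Aa$. Symmetry of $K$ gives $\int_Ba=\int_Ab$. Integrating (3.2) over $S$, we get
$$\Delta\int_SK(x,w)\,dw\ \ge\ \int_Sa-\int_S\frac{a^2}{a+b}\ \ge\ \int_Ba\ =\ \int_Ab.\tag{3.4}$$

*Step 2: a lower bound on this mass.* For $u>0$, let $\rho(u)$ be the positive root of $\rho+\rho^2=u$. Put
$$\psi(u)=\frac{\rho(u)}u=\frac1{1+\rho(u)}.$$
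Since $\rho$ is increasing and concave, $\psi$ is decreasing and convex.

Set $u(w)=\Delta K(y,w)/a(w)$. Then (3.3) says that $\rho(u(w))\le b(w)/a(w)$. The two expressions for $\psi$ therefore give
$$b(w)\ge\Delta K(y,w)\,\psi(u(w)),\qquad \psi(u(w))\ge\frac{a(w)}{a(w)+b(w)}.\tag{3.5}$$
Let $\pi$ be the probability measure on $A$ with density $K(y,w)/a(y)$. By Lemma 2.4(ii), applied on the interval $A$,
$$\int u\,d\pi=\frac{\Delta}{a(y)}\int_A\frac{K(y,w)^2}{a(w)}\,dw\le\frac{\Delta K(y,y)}{a(y)}=u(y).$$
Now (3.5), Jensen's inequality and the monotonicity of $\psi$ give
$$\int_Ab\ \ge\ \Delta\,a(y)\int\psi(u)\,d\pi\ \ge\ \Delta\,a(y)\,\psi(u(y))\ \ge\ \frac{\Delta\,a(y)^2}{a(y)+b(y)}.\tag{3.6}$$

*Step 3: conclusion.* Combining (3.2) at $w=y$ with (3.4) and (3.6), we obtain
$$\Delta K(x,y)+\int_SK(x,w)\,dw\ge\frac{a(y)b(y)}{a(y)+b(y)}+\frac{a(y)^2}{a(y)+b(y)}=a(y).$$
So (3.1) is nonnegative. ∎

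## 4 OPTIMAL AUCTIONS AND THE VICKREY AUCTION

In this section $v_1,\dots,v_n$ are the private values of $n$ bidders, and $f$ is semidefinite and regular.

We call an auction *truthful* if it is dominant-strategy incentive compatible and ex post individually rational, both in expectation over its own randomness. This is the usual benchmark [4, 17, 18]. It excludes the surplus-extracting lotteries of Crémer and McLean [6].

Suppose a truthful auction serves bidder $i$ with probability $x_i(\boldsymbol v)$. Myerson's payment identity [14], applied conditionally on $\boldsymbol v_{-i}$ as in [18], gives
$$\text{expected revenue}\le\mathbb E\sum_ix_i\varphi_i.\tag{4.1}$$
By (2.1), equality holds if each bidder is simply offered a price, at least $\alpha$, that depends only on the other bids.

Assume that the feasible sets of winners form a matroid. Let $\theta_i(\boldsymbol v_{-i})\in[\alpha,\omega]$ be the threshold above which bidder $i$ belongs to the feasible set of largest total value. The *lookahead auction* [4, 17] offers bidder $i$ the price $\max(\theta_i,p_i^\star)$. For one item, it is an English auction followed by the best take-it-or-leave-it offer to the last remaining bidder.

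**Theorem 4.1.** *Under every matroid constraint, the lookahead auction maximizes expected revenue among all truthful auctions, including randomized ones.*

*Proof.* The feasible set of largest value is found greedily in order of decreasing value. By Theorem 3.1, virtual values are nonincreasing in this order. Almost surely, $v_i\ge p_i^\star$ exactly when $\varphi_i\ge0$.

The lookahead auction thus serves the set found by the greedy algorithm for the weights $\varphi_i$, stopped at the first negative weight. This set has maximum weight. So the auction maximizes the right-hand side of (4.1) pointwise, and it attains equality there. ∎

**Theorem 4.2.**

(a) *With $m<n$ identical units and unit-demand bidders, the $(m+1)$-st price auction on all $n$ bidders earns at least as much as any truthful auction on the first $n-m$.*

(b) *With one item, the Vickrey auction earns at least $1-1/n$ times the optimal truthful revenue from the same $n$ bidders.*

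*Proof.* (a) We follow Kirkegaard's argument [12]. Extend the smaller auction by giving its unsold units to the last $m$ bidders for free. The result is truthful and always allocates $m$ units. By (4.1) and Theorem 3.1, its revenue is at most the expected sum of the virtual values of the $m$ highest bidders. That is the revenue of the $(m+1)$-st price auction.

(b) For $i\ne j$, let $c_{ij}$ be the largest value outside $\{i,j\}$, with $c_{ij}=0$ if $n=2$. Put
$$Y_{ij}=c_{ij}\mathbb 1(v_i\ge c_{ij})+(\min(v_i,v_j)-c_{ij})^+.$$
The lookahead price of bidder 1 is at least $c_{12}$. By Lemma 2.3 and Corollary 2.5, her expected payment is at most
$$\mathbb E\Bigl[R_1(c_{12})+\int_{c_{12}}^\infty Q_1(t)^2dt\Bigr]\le\mathbb EY_{12}.$$
Let $V$ be the second highest value. Then $Y_{ij}=V$ if $i$ is the highest bidder, and also if $i$ is second and $j$ is highest. Otherwise $Y_{ij}=0$. Hence $\sum_{i\ne j}Y_{ij}=nV$, and symmetry gives $\mathbb EY_{12}=\mathbb EV/(n-1)$. By Theorem 4.1, the optimal revenue is at most $n\,\mathbb EV/(n-1)$. ∎

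The factor in (b) is tight already for independent values. Take $Q(t)=1/(1+t)$ and condition each value on being below $H$. Vickrey earns at most $n-1$, while a suitable posted price earns $n-o(1)$ as $H\to\infty$.

## 5 PRICING FROM DEPENDENT SAMPLES

Now $v_1$ is the buyer's value and $v_2,\dots,v_n$ are $k=n-1$ samples. The density $f$ is still semidefinite and regular. We drop the index from $Q_1,R_1,p_1^\star$; these objects are random and depend on all $k$ samples. A *pricing rule* chooses a price $p$ from the samples without knowing $f$, and earns $\mathbb ER(p)$. The benchmark is
$$\mathrm{OPT}=\mathbb E\max_pR(p)=\mathbb E\varphi_1^+.$$

**Theorem 5.1.** *For every $k\ge1$, posting the first sample as the price earns at least $\mathrm{OPT}/2$.*

*Proof.* By Lemma 2.3 with $c=0$, Corollary 2.5 and symmetry,
$$\mathrm{OPT}\le\mathbb E\int_0^\infty Q(t)^2dt\le\mathbb E\min(v_1,v_2)=2\,\mathbb E[v_2\mathbb 1(v_1\ge v_2)].\qquad∎$$

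**Theorem 5.2.** *There is an absolute constant $C$ such that, for every $k$, some deterministic pricing rule earns at least $(1-Ck^{-1/3})\,\mathrm{OPT}$ for all semidefinite regular $f$.*

The rule first caps the price and then searches below the cap, using a new batch of samples in each round. We do not optimize $C$.

### 5.1 Estimates and the Cap

The first lemma says that a batch of samples estimates the *full* conditional distribution $Q$ at the usual rate.

**Lemma 5.3.** *Fix a batch of $m$ samples, and let $Z$ denote the other samples. Let $p$ be a function of $Z$, and let $\hat Q(p)$ be the fraction of the batch that is at least $p$. Then*
$$\mathbb E\bigl[(\hat Q(p)-Q(p))^2\mid Z\bigr]\le\frac{\mathbb E[Q(p)\mid Z]}m.$$

*Proof.* Condition on $Z$. The buyer and the batch remain exchangeable. Let $q$ be the probability that a given one of them is at least $p$, and let $c$ be the probability that a given two of them are. Then
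$$\mathbb EQ(p)=q,\qquad\mathbb E\hat Q(p)^2=c+\frac{q-c}m,\qquad\mathbb E[\hat Q(p)Q(p)]=\mathbb E[\hat Q(p)\mathbb 1(v_1\ge p)]=c.$$
Corollary 2.5 gives $\mathbb EQ(p)^2\le c$. So the mean squared error is at most $(q-c)/m$. ∎

**Lemma 5.4.** *Let $T$ be the second largest value in a fixed batch of $b\ge2$ samples. Then*
$$\mathbb ET\le b\cdot\mathrm{OPT},\qquad\mathbb ER(\min(p^\star,T))\ge\Bigl(1-\frac2{b+1}\Bigr)\mathrm{OPT}.$$

*Proof.* For $i$ in the batch, let $M_i$ be the largest other value in the batch. Then $T=\sum_iM_i\mathbb 1(v_i\ge M_i)$. Exchanging $v_i$ with $v_1$ shows that each term has mean $\mathbb ER(M_i)\le\mathrm{OPT}$.

By (2.1), the expected loss from the cap is $\mathbb E[\varphi_1^-\mathbb 1(v_1\ge T)]$. Let $G$ consist of the buyer and the batch. The event $v_1\ge T$ says that the buyer is one of the two highest members of $G$. By Theorem 3.1, these two members have the smallest values of $\varphi_i^-$ in $G$. By symmetry, the loss is therefore
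$$\frac1{b+1}\,\mathbb E\sum_{\text{top two}}\varphi_i^-\le\frac2{(b+1)^2}\,\mathbb E\sum_{i\in G}\varphi_i^-=\frac2{b+1}\,\mathbb E\varphi_1^-.$$
Finally, $\mathbb E\varphi_1^-\le\mathbb E\varphi_1^+=\mathrm{OPT}$ because $\mathbb E\varphi_1\ge0$. ∎

### 5.2 The Pricing Rule

We search in the reciprocal $u=1/p$ of the price. Shrinking-interval searches are used for independent pricing queries in [11, 15], and reciprocal grids appear in [11]. The version below is designed to need only second moments.

We may assume $k\ge40$ by enlarging $C$. Let $b\ge2$ be the largest power of two with $5b^3\le k$. Put $D=2\log_2b$ and $N=676$. Use $b$ samples to form $T$ as in Lemma 5.4. From the remaining samples, take disjoint batches $B_0,\dots,B_D$ of sizes $m_s=\lceil b^22^{s/2}\rceil$. In total this uses at most $b+D+1+3.5b^3\le5b^3$ samples.

Put $\tau_s=2^{-s}T$ and $J_s=[1/T,\ 1/T+1/\tau_s]$. Start with $U_0=J_0$, and in each round $s=0,\dots,D$ do the following.

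1. Let $\Gamma_s$ consist of $N+1$ equally spaced points of $U_s$, including both endpoints. Let $\hat r_s(u)$ be the empirical revenue of the price $1/u$ on $B_s$, and let $M_s=\max_{\Gamma_s}\hat r_s$.
2. Let $c_s$ maximize $\hat r_s$ over $\Gamma_s\cup\{c_{s-1}\}$, omitting $c_{-1}$.
3. If $M_s<11\tau_s$, set $U_{s+1}=J_{s+1}$. Otherwise call a grid point *kept* if its estimate is at least $M_s-2\tau_s$, and let $U_{s+1}$ be the smallest interval containing the kept points and their neighbors in $\Gamma_s$.

The rule posts the price $1/c_D$.

### 5.3 Analysis

For $u\ge1/T$ let $r(u)=R(1/u)$. This function is unimodal, with maximum $r^\star>0$ at $u^\star=1/\min(p^\star,T)$. Let $e_s$ be the maximum of $|\hat r_s-r|$ over $\Gamma_s\cup\{c_{s-1}\}$.

**Lemma 5.5.** *Almost surely, $r^\star-r(c_D)\le3\tau_D+9\sum_{s=0}^De_s^2/\tau_s$.*

*Proof.* Fix the samples. For $0<\tau<r^\star$, let $L(\tau)$ be the interval $\{u\ge1/T:r(u)\ge r^\star-\tau\}$, and let $\ell(\tau)$ be its length.

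*Geometry.* The function $1/r(u)=u/Q(1/u)$ is the perspective of the convex function $1/Q$, so it is convex. Its ratio to $u$ tends to $1$ as $u\to\infty$, so its slopes are at most $1$. Hence for $z\ge0$ we have $r(u^\star+z)\ge r^\star/(1+zr^\star)\ge r^\star-z(r^\star)^2$. This gives
$$\ell(\tau)\ge\tau/(r^\star)^2.\tag{5.1}$$
Next, $L(\tau)$ is the set where $1/r-1/r^\star\le\gamma(\tau)$, with $\gamma(\tau)=\tau/(r^\star(r^\star-\tau))$. If $\lambda\ge1$ and $\lambda\tau\le r^\star/2$, then $\gamma(\lambda\tau)\le2\lambda\gamma(\tau)$. By convexity, shrinking $L(\lambda\tau)$ towards $u^\star$ by the factor $2\lambda$ maps it into $L(\tau)$. So in this range
$$\ell(\lambda\tau)\le2\lambda\,\ell(\tau).\tag{5.2}$$

*An invariant.* Call round $s$ *good* if $e_s\le\tau_s$. Consider the statement
$$(H_s):\qquad r^\star\le\tau_s,\quad\text{or else}\quad u^\star\in U_s\ \text{ and }\ |U_s|\le N\ell(\tau_s).$$
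All true and empirical revenues lie in $[0,T]$. So $(H_0)$ holds and round $0$ is good.

Suppose that $(H_s)$ holds and round $s$ is good. Some grid point has $r\ge r^\star-\tau_s$. This is trivial in the first alternative of $(H_s)$. In the second, the closed interval $L(\tau_s)$ meets $U_s$ and is at least one grid step long. It follows that
$$r^\star-2\tau_s\le M_s\le r^\star+\tau_s,\qquad r(c_s)\ge r^\star-3\tau_s.\tag{5.3}$$
We now verify $(H_{s+1})$.

- Suppose $M_s<11\tau_s$, so that $r^\star<26\tau_{s+1}$. We may assume $r^\star>\tau_{s+1}$. Then $u^\star\le1/r^\star<1/\tau_{s+1}$, so $u^\star\in J_{s+1}$. By (5.1), $\ell(\tau_{s+1})\ge1/(676\,\tau_{s+1})=|J_{s+1}|/N$.
- Suppose $M_s\ge11\tau_s$. Then $r^\star\ge10\tau_s$, so the second alternative of $(H_s)$ holds. By unimodality, an endpoint of a grid cell containing $u^\star$ maximizes $r$ over $\Gamma_s$. That point is kept, so $u^\star\in U_{s+1}$. Every kept point lies in $L(5\tau_s)$. By (5.2),
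$$|U_{s+1}|\le\ell(5\tau_s)+2\ell(\tau_s)\le28\,\ell(\tau_{s+1}).$$

*The loss.* Let $t\le D$ be the largest index such that rounds $0,\dots,t$ are all good. If $t=D$, the lemma follows from (5.3).

Otherwise, note that step 2 always ensures
$$r(c_{s-1})-r(c_s)\le2e_s\le\tau_s+e_s^2/\tau_s.$$
Summing over $s>t$ and using (5.3) at $t$, we get
$$r^\star-r(c_D)\le4\tau_t+\sum_{s>t}e_s^2/\tau_s.$$
Round $t+1$ is not good, so $4\tau_t=8\tau_{t+1}\le8e_{t+1}^2/\tau_{t+1}$. ∎

*Proof of Theorem 5.2.* Round $s$ examines at most $N+2$ prices. These prices and $T$ are functions of the samples outside $B_s$. Each examined price satisfies $p^2Q(p)\le T\,R(p^\star)$. Lemma 5.3 therefore gives
$$\mathbb E[e_s^2/\tau_s]\le(N+2)\,\frac{2^s}{m_s}\,\mathrm{OPT}.$$
We have $\sum_s2^s/m_s\le b^{-2}\sum_s2^{s/2}\le4/b$. By Lemma 5.4, we also have $\mathbb E\tau_D=\mathbb ET/b^2\le\mathrm{OPT}/b$. Lemmas 5.4 and 5.5 now yield
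$$\mathrm{OPT}-\mathbb E\,r(c_D)\le\frac{2+3+36(N+2)}b\,\mathrm{OPT}.$$
Since $b>(k/40)^{1/3}$, the theorem follows. ∎

## 6 LOWER BOUNDS

We first show that symmetry and regularity alone give neither the auction results nor the pricing results.

**Proposition 6.1.** *There is a symmetric regular density for two bidders under which (1.1) fails and the lookahead auction is not optimal.*

*Proof.* On $(1,\infty)^2$ put $s=v_1-1$, $t=v_2-1$ and $f\propto e^{-s-t-4st}$. Then $\varphi_1=v_1-1/(1+4t)$, which is positive and increasing in $v_1$. So $f$ is regular, and the lookahead auction is the Vickrey auction. Moreover,
$$\varphi_1-\varphi_2=(s-t)\Bigl(1-\frac4{(1+4s)(1+4t)}\Bigr),$$
which is positive when $s<t<1/4$.

Offer bidder 2 the price $\max(v_1,5/4)$. Offer bidder 1 the price $1$ if $v_2<5/4$, and the price $v_2$ otherwise. This changes Vickrey's allocation only when $s<t<1/4$, where it serves bidder 1. By the equality case of (4.1), it earns strictly more. ∎

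**Theorem 6.2.** *For every $k\ge1$, every $\varepsilon>0$ and every pricing rule, possibly randomized, there is a symmetric regular density under which the rule earns less than $\varepsilon\cdot\mathrm{OPT}$.*

*Proof.* Let $\delta\in(0,1)$ and $\theta\in\{1,\dots,L\}$. Let $\boldsymbol z=(\log v_i)_i$ be Gaussian with mean $\theta\boldsymbol 1$ and precision matrix $\delta\,\mathrm{Id}+\boldsymbol 1\boldsymbol 1^T$. Given the samples, $z_1$ is normal with variance $\sigma^2=1/(1+\delta)$ and mean $m+\kappa\theta$, where
$$m=-\sigma^2\sum_{i\ge2}z_i,\qquad\kappa=1+k\sigma^2\ge1.$$

For a fiber $g$, write $g(x)^{-1/2}=e^{\chi(\log x)}$. Then $\chi''=1/(2\sigma^2)$. The second derivative of $g^{-1/2}$ has the sign of $\chi''+(\chi')^2-\chi'$, which is at least $1/2-1/4$. So the density is regular.

Let $\xi$ be standard normal and put $\gamma(t)=e^t\Pr[\sigma\xi\ge t]$. Then
$$R(p)=e^{m+\kappa\theta}\,\gamma(\log p-m-\kappa\theta).$$
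We have $\gamma(0)=1/2$, and the Gaussian tail bound gives $\gamma(t)\le e^{2-|t|}$. Let $P_\theta$ be the law of $(z_2,\dots,z_n)$, reweighted by $e^m$ and normalized. Then
$$\frac{\mathbb ER(p)}{\mathrm{OPT}}\le2\,\mathbb E_{P_\theta}\bigl[e^{2-|\log p-m-\kappa\theta|}\bigr].\tag{6.1}$$

Each $P_\theta$ is Gaussian with precision matrix $\delta(\mathrm{Id}+\sigma^2\boldsymbol 1\boldsymbol 1^T)$. Its mean is $\theta\boldsymbol 1$ plus a vector that does not depend on $\theta$. So for fixed $L$, the total variation distances between these laws tend to zero as $\delta\to0$.

For every $t$ we have $\sum_\theta e^{2-|t-\kappa\theta|}\le2e^2/(1-e^{-1})<24$. The average of (6.1) over $\theta$ is therefore at most $48/L+o(1)$. Choose $L$ large and then $\delta$ small. ∎

The rate in Theorem 5.2 is optimal by the lower bound of Huang, Mansour and Roughgarden [10]. We give a version of their argument to confirm that it applies within our class.

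**Proposition 6.3** (after [10]). *Every pricing rule loses $\Omega(k^{-1/3})\cdot\mathrm{OPT}$ under some regular product density with finite mean.*

*Proof.* Consider the two regular distributions given by
$$1/Q(t)=1+t\qquad\text{and}\qquad1/Q(t)=1+t+4\varepsilon(t-1/\varepsilon)^+.$$
Under the first, the supremum of the revenue is $1$, while prices up to $2/\varepsilon$ earn at most $1/(1+\varepsilon/2)$. Under the second, the price $1/\varepsilon$ earns $1/(1+\varepsilon)$, while prices above $2/\varepsilon$ earn at most $1/(1+5\varepsilon/2)$.

The two densities agree outside a set of mass at most $\varepsilon$, and on that set they are within a factor $1+4\varepsilon$. Their KL divergence is thus $O(\varepsilon^3)$. Take $\varepsilon=ck^{-1/3}$ with $c$ a small constant. By Pinsker's inequality, the two laws of the samples are within total variation $1/4$.

Now condition both distributions on $t<H$. This preserves the convexity of $1/Q$ and makes the means finite. As $H\to\infty$, it changes the bounds above by $o(1)$. So for large $H$, under one of the two laws the rule prices on the wrong side of $2/\varepsilon$ with probability at least $1/4$. It then loses an $\Omega(\varepsilon)$ fraction of OPT. ∎

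## 7 CONCLUSIONS AND FUTURE WORK

For regular values, symmetry and semidefinite slices can replace independence in four basic results: the form of the optimal auction, the Bulow–Klemperer theorem, the single-sample guarantee, and the optimal learning rate. Three questions remain open.

- For two samples we prove only the factor $1/2$ of Theorem 5.1. Is the best two-sample guarantee in this model the same as under independence?
- The rule of Theorem 5.2 splits its samples into batches. Does empirical revenue maximization below the cap $T$ achieve the same rate?
- Does Theorem 3.1 extend to interdependent values, where the optimality results of [13, 18] rely on affiliation?
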